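# HOW MUCH OF A GAIN CAN THE BASELINE EXPLAIN? EXACT INFORMATION WITNESSES FROM FINITELY MANY DRAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictive gain is evidence of information only after subtracting what an inaccurate baseline could explain. For a known categorical baseline with reverse-KL error at most $\delta$, a recent theorem computes this allowance exactly from the smallest class probability. That allowance diverges as the probability vanishes, and its extension to sampled baselines is no longer exact. We prove an exact least-mass theorem for the contrastive score, for every number $S$ of baseline draws and on general outcome spaces. The earlier theorem is its limit as $S\to\infty$. For finite $S$ the allowance is strictly smaller, and its worst case over all baselines is exactly $(1-e^{-\delta})\log(S+1)$. The resulting certificate needs no probability floor, class intervals, or failure penalty. For scores capped at $B$, we obtain an allowance $\lambda_B(1-e^{-\delta})$ with the best constant $\lambda_B$. It applies to the ordinary log-score gain and to a single baseline draw. We also construct problems with information $B(1-e^{-\delta})$ that no valid audit detects. The ratio $B/\lambda_B$ tends to one doubly exponentially in $B$.

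## 1 Introduction

A baseline can be nearly correct in reverse KL and still be easy to beat. Suppose an event has probability $.02$ and the baseline gives it a tiny probability $m$. The reverse-KL error is about $.02$. Repairing that one probability gains roughly $.02\log(1/m)$ nats and uses no new input.

Anonymous (2027) quantify this effect. For a known positive categorical vector $u$ with smallest entry $m$, their main conversion theorem (Theorem 2) states that

$$\sup_{p:\ \mathrm{KL}(u\|p)\le\delta}\mathrm{KL}(p\|u)=F_\delta(m):=\mathrm{kl}(v\|m),\qquad \mathrm{kl}(m\|v)=\delta,\quad v\ge m. \tag{1}$$

Here $\mathrm{kl}$ is the Bernoulli KL divergence. Subtracting $F_\delta(m)$ from a log-score gain gives a lower bound on conditional information. When $u$ can only be sampled, they bound the error of an estimated report and add a penalty for failures of that bound. They note that the result can be loose when there are many classes.

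We ask: *what is the exact allowance when the baseline is available only through finitely many draws?* We score the observed outcome directly against the draws, and obtain three results.

**Exact conversion:** Theorem 1 extends (1) to every number of draws and to infinite outcome spaces. **Simpler accounting:** Theorems 2 and 3 give certificates with no failure penalty and no dependence on the number of classes. **Limits:** Proposition 2 shows that no witness for an estimated report can match this, and Theorem 4 shows that the capped allowance is nearly optimal among all audits once the cap is moderately large.

Table 1: **Allowances under a reverse-KL budget $\delta$.**

| Baseline access | Anonymous (2027) | This paper |
|---|---|---|
| $S$ draws, least mass at least $m$ | Interval bound plus failure penalty | $W_S(m,\delta)<F_\delta(m)$, exact |
| $S$ draws, arbitrary outcome space | Not covered | $(1-e^{-\delta})\log(S+1)$, exact |
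| Known baseline, gain capped at $B$ | $F_\delta(m)$, unbounded as $m\to0$ | $\lambda_B(1-e^{-\delta})$, best constant |

## 2 A contrastive gain has two sources

Let $Y$ be the outcome, $H$ the existing input, and $G$ the added input. All take values in standard Borel spaces, and the outcome space has at least two points. The target is $I=I(Y;G\mid H)$, in nats. Write $p_0(\cdot\mid H)$ for the true law of $Y$ given $H$, $u(\cdot\mid H)$ for the baseline, and $\mathrm{Ent}$ for Shannon entropy.

Given $(Y,H,G)$, draw $Y_1,\dots,Y_S$ independently from $u(\cdot\mid H)$, where $S\ge1$. Put $Y_0=Y$ and $N=S+1$. A *critic* is a bounded measurable function $f(y,H,G)$ fixed before the audit; we abbreviate it to $f(y)$. Its contrastive gain is the InfoNCE score (van den Oord et al., 2018),

$$D_S=\log\frac{e^{f(Y_0)}}{N^{-1}\sum_{s=0}^S e^{f(Y_s)}}.$$

This is a sampled counterpart of the log-score gain. For a candidate predictor $q_1$ with $f=\log(dq_1/du)\le B$, that gain is $\Delta=\mathbb E f(Y)$, and Jensen's inequality gives

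$$\mathbb E D_S\ge\Delta-\log\{1+(e^B-1)/N\}. \tag{2}$$

A critic can recognize the true outcome because it agrees with $G$, or because it looks unlike a baseline draw. To measure the second effect, take independent $Y_0\sim p$ and $Y_1,\dots,Y_S\sim u$. Swap entry $0$ with an independent uniform position $J\in\{0,\dots,S\}$, and call the resulting list $Z$. Define

$$C_S(p,u)=I(J;Z).$$

Ryu et al. (2025) call this the $N$-way Jensen–Shannon divergence and identify it as the optimal InfoNCE value.

**Proposition 1 (Chain-rule attribution).** *For every critic,*

$$\mathbb E D_S\le I+\mathbb E\,C_S\big(p_0(\cdot\mid H),u(\cdot\mid H)\big).$$

*Proof.* Form $(J,Z)$ as above. The normalized weights $w_j\propto e^{f(Z_j)}$ predict $J$ from $(Z,H,G)$, and $D_S=\log(Nw_J)$. Gibbs' inequality and the chain rule give

$$\mathbb E D_S\le I(J;Z,G\mid H)=I(J;Z\mid H)+I(J;G\mid Z,H).$$

The first term is $\mathbb E C_S$. The second is at most $I(J,Z;G\mid H)$. This equals $I$, because $(J,Z)$ is a relabeling of $(J,Y,Y_{1:S})$ and $(J,Y_{1:S})$ is independent of $(Y,G)$ given $H$. □

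The argument is standard. Sordoni et al. (2021, Proposition 2) give the version with the larger quantity $\mathrm{KL}(p_0\|u)$ in place of $C_S$. Our task is to bound $C_S$ from a reverse-KL budget.

## 3 Why estimating the report is not enough

The sampled audit of Anonymous (2027, Theorems 3 and 4) turns the draws into a report $r$ with $\min_j r_j\ge e^{-L}$ and a witness $b\in[0,L]$. The witness must bound $\mathrm{KL}(p_0\|r)$ except with probability $\beta$. The population certificate is $\mathbb E[\log(q_1(Y)/r(Y))-b]-\beta L$. Better intervals cannot remove its dependence on the number of classes.

**Proposition 2 (Report witnesses need many draws).** *Let $H$ be constant and let there be $K\ge2$ classes. Suppose $(r,b)$ is computed from $S$ baseline draws and satisfies $\Pr\{\mathrm{KL}(u\|r)>b\}\le\beta$ for every $u$. If $p_0=u$ is uniform, then for every $G$ and every candidate,*

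$$\mathbb E\Big[\log\frac{q_1(Y\mid G)}{r(Y)}-b\Big]-\beta L\ \le\ I+1-\log\frac KR,\qquad R=\lceil LS(S+1)\rceil .$$

*Proof.* We adapt the collision argument of McAllester and Stratos (2020). Put $A=-\log r(Y)-b\in[-L,L]$. If $Y,Y_1,\dots,Y_S$ are iid from any $u'$, then

$$\mathbb EA=\mathrm{Ent}(u')+\mathbb E[\mathrm{KL}(u'\|r)-b]\le\mathrm{Ent}(u')+\beta L.$$

Let $u'$ be the empirical law of $R$ independent uniform classes, so $\mathrm{Ent}(u')\le\log R$. Sampling from $u'$ selects $S+1$ of these $R$ positions with replacement. A position repeats with probability at most $S(S+1)/(2R)$. Without a repeat, the draws are iid uniform after averaging over $u'$. Hence, under the uniform law,

$$\mathbb EA\le\log R+\beta L+2L\cdot\frac{S(S+1)}{2R}\le\log R+\beta L+1.$$

Finally, $\mathbb E\log q_1(Y\mid G)\le-\mathrm{Ent}(Y\mid G)=I-\log K$, even if $q_1$ uses the draws. □

For example, let $K$ be even and let $G$ be the parity of $Y$. The baseline is exact and $I=\log2$, yet the certificate stays negative until $LS^2$ is of order $K$. In contrast, take $S=1$ and a critic equal to $t>0$ on the correct parity and zero otherwise. Then $\mathbb ED_1=\frac12\log\{2/(1+e^{-t})\}>0$ for every $K$.

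## 4 Bounding the baseline's share of the gain

### 4.1 An exact bound for every number of draws

For $m\in[0,1/2]$ and $\delta>0$, let $v\in(m,1)$ solve $\mathrm{kl}(m\|v)=\delta$. Define

$$W_S(m,\delta)=C_S\big(\mathrm{Bernoulli}(v),\mathrm{Bernoulli}(m)\big),\qquad W_S(m,0)=0.$$

**Theorem 1 (Least-mass witness for finitely many draws).** *Let $u$ be any outcome distribution and let $m=\inf_y u(\{y\})$. For every $S\ge1$ and $\delta>0$,*

$$\sup_{p:\ \mathrm{KL}(u\|p)\le\delta}C_S(p,u)=W_S(m,\delta). \tag{3}$$

*The upper bound remains valid if $m$ is replaced by any smaller nonnegative number.*

*(a) If $m>0$, put $M=v/m$ and $a=(1-v)/(1-m)$. The supremum is attained by multiplying the probability of one least-probable class by $M$ and all others by $a$. With $\xi=a+(M-a)\,\mathrm{Binomial}(N,m)/N$,*

$$W_S(m,\delta)=F_\delta(m)-\mathbb E[\xi\log\xi],\qquad 0<\mathbb E[\xi\log\xi]\le\frac{(v-m)^2}{Nm(1-m)}. \tag{4}$$

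*(b) If $m=0$, as it is on every infinite outcome space, then*

$$W_S(0,\delta)=(1-e^{-\delta})\log(S+1). \tag{5}$$

Part (a) needs one scalar root and a sum of $S+2$ terms. Part (b) is valid for every baseline, so using it requires no knowledge of $u$.

### 4.2 Removing the interaction between draws

Forward KL is linear in the law of the likelihood ratio. The divergence $C_S$ is not, because it couples $N$ independent copies of that ratio. The next lemma shows that a tangent bound is nevertheless available.

For a positive integrable random variable $X$ with independent copies $X_0,\dots,X_S$, define

$$\Gamma(X)=\mathbb E\big[X_0\log(1+V/X_0)\big],\qquad V=X_1+\dots+X_S.$$

This is finite, since $\Gamma(X)\le\mathbb EV$.

**Lemma 1 (Tangent bound).** *Let $X^*$ be positive with finite support, and let $V^*$ be a sum of $S$ independent copies of $X^*$. There is a function $\varphi$ on $(0,\infty)$ with $\varphi'(x)=\mathbb E\log(1+V^*/x)$ such that every positive integrable $X$ satisfies*

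$$\Gamma(X)-\Gamma(X^*)\ge\mathbb E\varphi(X)-\mathbb E\varphi(X^*). \tag{6}$$

*Proof.* Let $\Lambda(t)=\mathbb Ee^{-tX}$ and $\psi(z)=\int_z^1(1-w^S)\,dw$. Frullani's identity reads

$$\log(1+V/x)=\int_0^\infty e^{-tx}(1-e^{-tV})\,\frac{dt}t .$$

By independence and Tonelli's theorem,

$$\Gamma(X)=\int_0^\infty\{-\Lambda'(t)\}\{1-\Lambda(t)^S\}\,\frac{dt}t=\int_0^\infty\psi(\Lambda(t))\,\frac{dt}{t^2}.$$

For the second equality, the numerator is the derivative of $\psi(\Lambda(t))$, and $\psi(\Lambda(0))=0$. Write $1/t=\int_t^\infty s^{-2}ds$ and exchange the integrals.

The function $\psi$ is convex on $[0,1]$. If $\Lambda_*$ is the Laplace transform of $X^*$, the tangent inequality at $\Lambda_*(t)$ is

$$\psi(\Lambda)-\psi(\Lambda_*)\ge(1-\Lambda_*^S)\{(1-\Lambda)-(1-\Lambda_*)\}.$$

Integrating against $dt/t^2$ gives (6) with

$$\varphi(x)=\int_0^\infty\{1-\Lambda_*(t)^S\}(1-e^{-tx})\,\frac{dt}{t^2}.$$

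The integrals are finite, because $(1-\Lambda_*^S)(1-\Lambda)\le\min\{1,St^2\,\mathbb EX^*\,\mathbb EX\}$. Differentiating $\varphi$ and applying Frullani's identity gives the stated derivative. □

### 4.3 Proof of Theorem 1

**Reduction to the likelihood ratio.** Let $\mathrm{KL}(u\|p)\le\delta$, and write the Lebesgue decomposition $p=x\,u+p_\perp$. Since $u\ll p$, there is a set $\mathcal A$ with $u(\mathcal A)=1$, $p_\perp(\mathcal A)=0$, and $x>0$ on $\mathcal A$. Let $X$ have the law of $x$ under $u$. Then

$$\mathbb EX\le1,\qquad\mathbb E\log X=-\mathrm{KL}(u\|p)\ge-\delta. \tag{7}$$

If $Y_0\notin\mathcal A$, it is almost surely the only entry of $Z$ outside $\mathcal A$, so $Z$ reveals $J$. On $\mathcal A^N$, the pair $(J,Z)$ has density $x(z_j)/N$ with respect to counting measure times $u^{\otimes N}$. There the posterior of $J$ is proportional to $x(z_j)$. Thus $\mathrm{Ent}(J\mid Z)=\Gamma(X)$, and

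$$C_S(p,u)=\log N-\Gamma(X). \tag{8}$$

It remains to minimize $\Gamma$.

**The bound for $m=0$.** Put $a_0=e^{-\delta}$ and apply Lemma 1 with $X^*\equiv a_0$. Then $\Gamma(X^*)=a_0\log N$ and $x\varphi'(x)=x\log(1+Sa_0/x)$. This expression increases in $x$, because $\log(1+z)>z/(1+z)$ for $z>0$. So $\varphi$ is convex as a function of $\log x$, and

$$\varphi(x)\ge\varphi(a_0)+a_0(\log N)(\log x+\delta).$$

By (6) and (7), $\Gamma(X)\ge a_0\log N$. Hence $C_S(p,u)\le(1-e^{-\delta})\log N$ for every $u$. For $m=0$ we have $v=1-e^{-\delta}$, and the Bernoulli pair has $X\equiv a_0$. This proves (5).

**Sharpness for $m=0$.** Choose points $y_k$ with $w_k=u(\{y_k\})\to0$. Let $p_k$ be $e^{-\delta}u$ plus an atom of mass $v$ at $y_k$. Since $u\le e^\delta p_k$, the budget holds. Replacing each entry of $Z$ by the indicator that it equals $y_k$ cannot increase information, so

$$C_S(p_k,u)\ge C_S\big(\mathrm{Bernoulli}(v+e^{-\delta}w_k),\mathrm{Bernoulli}(w_k)\big)\longrightarrow W_S(0,\delta).$$

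The limit uses continuity of mutual information on finite alphabets.

**The range of $X$ when $m>0$.** Now assume only that every class has $u_j\ge m>0$. The outcome space is then finite and $\mathbb EX=1$. Consider the randomized test that fires with probability $m/u_j$ on class $j$ and never fires elsewhere. Its firing probability is $m$ under $u$ and $mx_j$ under $p$. Data processing gives $\mathrm{kl}(m\|mx_j)\le\delta$, so $mx_j\le v$. Therefore $0<X\le M$.

**The bound for $m>0$.** Let $X^*$ equal $M$ with probability $m$ and $a$ otherwise. Then $\mathbb EX^*=1$ and $\mathbb E\log X^*=-\delta$. With $\varphi$ from Lemma 1, define

$$\Phi(x)=\varphi(a)+\varphi'(a)(x-a)-\varphi(x),\qquad\Psi(x)=\frac xa-1-\log\frac xa .$$

Both functions vanish at $a$, as do their first derivatives. Their second derivatives are

$$\Psi''(x)=\frac1{x^2},\qquad\Phi''(x)=\frac{\kappa(x)}{x^2},\qquad\kappa(x)=\mathbb E\frac{xV^*}{x+V^*}.$$

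The function $\kappa$ is positive, continuous, and strictly increasing. By Taylor's formula, $\tau=\Phi(M)/\Psi(M)$ is an average of $\kappa(s)$ over $(a,M)$ with weights $(M-s)/s^2$. Hence $\tau=\kappa(c)>0$ for some $c\in(a,M)$.

Let $h=\tau\Psi-\Phi$. On $(0,c]$ it is convex with $h(a)=h'(a)=0$, so it is nonnegative there. On $[c,M]$ it is concave with $h(c)\ge0$ and $h(M)=0$, so it is nonnegative there too. Thus $\Phi\le\tau\Psi$ on $(0,M]$, with equality on the support of $X^*$. Using $\mathbb EX=\mathbb EX^*$ and (7),

$$\mathbb E\Phi(X)\le\tau\,\mathbb E\Psi(X)\le\tau\,\mathbb E\Psi(X^*)=\mathbb E\Phi(X^*).$$

The affine part of $\Phi$ has the same mean under both laws, so $\mathbb E\varphi(X)\ge\mathbb E\varphi(X^*)$. Lemma 1 gives $\Gamma(X)\ge\Gamma(X^*)$. Since $X^*$ is the likelihood ratio of the Bernoulli pair, (8) yields $C_S(p,u)\le W_S(m,\delta)$. If some class has mass exactly $m$, the distribution in (a) has $X\sim X^*$ and attains the bound.

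**The explicit formula.** Let $\bar X$ be the average of $X_0,\dots,X_S$. By symmetry, $\Gamma(X)=\mathbb E[\bar X\log(N\bar X)]-\mathbb E[X\log X]$. Since $\mathbb EX=1$, equation (8) becomes

$$C_S(p,u)=\mathrm{KL}(p\|u)-\mathbb E[\bar X\log\bar X],\qquad0\le\mathbb E[\bar X\log\bar X]\le\frac{\operatorname{Var}X}N. \tag{9}$$

The lower bound is Jensen's inequality, and is strict for nonconstant $X$. The upper bound follows from $\log z\le z-1$. Taking $X=X^*$ gives (4). □

For fixed $p$, letting $S\to\infty$ in (3), (4), and (9) recovers Equation (1).

## 5 Accounting without a failure allowance

The draws now enter only through a score whose expectation we control. No interval is estimated, so there is no failure event to pay for. It is also enough for the budget to hold on average:

$$\mathbb E\,\mathrm{KL}\big(u(\cdot\mid H)\,\|\,p_0(\cdot\mid H)\big)\le\delta. \tag{10}$$

**Theorem 2 (Sharp contrastive certificate).** *Under (10), every critic satisfies*

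$$I\ge\mathbb ED_S-(1-e^{-\delta})\log(S+1).$$

*If each case has a budget $\delta(H)$ and baseline point masses at least $m(H)\ge0$, then*

$$I\ge\mathbb E\big[D_S-W_S(m(H),\delta(H))\big].$$

*Neither allowance can be reduced at any value of its parameters.*

*Proof.* Proposition 1 and Theorem 1 give the second inequality. For the first, take $m(H)=0$, let $\delta(H)$ be the actual divergence, and use concavity of $1-e^{-\delta}$.

For sharpness, let $H$ and $G$ be constant, so $I=0$. Take $u=\mathrm{Bernoulli}(m)$ and $p_0=\mathrm{Bernoulli}(v)$. If $m>0$, the critic $\log(p_0/u)$ has $\mathbb ED_S=W_S(m,\delta)$ by (8). If $m=0$, the critic $f(y)=ty$ has $\mathbb ED_S=v\log\{Ne^t/(e^t+S)\}$, which tends to $v\log N$ as $t\to\infty$. □

The finite-sample audit of Anonymous (2027) already caps its score, in order to obtain concentration. The cap also limits how much baseline error a candidate can exploit. For $B>0$, let $\lambda_B>B$ solve

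$$-\lambda\log(1-B/\lambda)=e^B-1. \tag{11}$$

The left side decreases from $\infty$ to $B$ on $(B,\infty)$, so there is exactly one root. For example, $2.100<\lambda_2<2.101$.

**Theorem 3 (Capped certificate with the best constant).** *Assume (10) and let the critic satisfy $f\le B$. For every $S\ge1$, we have $I\ge\mathbb ET$, where*

$$T=f(Y)-e^{-\delta}\Big(\frac1S\sum_{s=1}^Se^{f(Y_s)}-1\Big)-\lambda_B(1-e^{-\delta}).$$

*In particular, if $|\log(dq_1/du)|\le B$, the ordinary log-score gain satisfies*

$$I\ge\Delta-\lambda_B(1-e^{-\delta}). \tag{12}$$

*No smaller constant makes (12) valid for all $\delta$, even for binary outcomes. Moreover,*

$$0<1-\frac B{\lambda_B}\le\exp\Big(-\frac{e^B-1}{B+1}\Big). \tag{13}$$

*Proof.* Write $\lambda=\lambda_B$. We first show that

$$-\lambda\log(1-t/\lambda)\le e^t-1\qquad\text{for all }t\le B. \tag{14}$$

Let $k(t)$ be the right side minus the left side, so $k(0)=k(B)=0$. The sign of $k'(t)$ is that of $c(t)=1-t/\lambda-e^{-t}$. The function $c$ is strictly concave and vanishes at $0$. By Rolle's theorem applied to $k$, it also vanishes at some $t_0\in(0,B)$. Thus $k$ decreases on $(-\infty,0]$, increases on $[0,t_0]$, and decreases on $[t_0,B]$. This proves (14).

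Also $c(B)<0$, so $\lambda<B/(1-e^{-B})\le B+1$. Substituting into $1-B/\lambda=\exp\{-(e^B-1)/\lambda\}$ gives (13).

Next we average out the added input. Define $\bar f(y)=\log\mathbb E[e^{f(y,H,G)}\mid H]\le B$. Given $H$, the function $e^{f-\bar f}$ has mean one under the product of the conditional laws of $Y$ and $G$. The Donsker–Varadhan inequality $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\phi$ therefore gives

$$\mathbb Ef(Y)\le I+\mathbb E\bar f(Y). \tag{15}$$

Put $z=1-\bar f/\lambda>0$. Fix $H$ and take $x$ as in Section 4.3. Since $e^t\ge e^{-\delta}(1+\delta+t)$,

$$\mathbb E_{p_0}z\ge\mathbb E_u[xz]\ge e^{-\delta}\big\{1+\delta-\mathrm{KL}(u\|p_0)+\mathbb E_u\log z\big\}.$$

Averaging over $H$ and using (10) gives $\mathbb Ez(Y)\ge e^{-\delta}\{1+\mathbb E\log z(Y_1)\}$. By (14),

$$\mathbb E\bar f(Y)=\lambda\{1-\mathbb Ez(Y)\}\le\lambda(1-e^{-\delta})+e^{-\delta}\big(\mathbb Ee^{\bar f(Y_1)}-1\big).$$

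Because $Y_1$ is independent of $G$ given $H$, we have $\mathbb Ee^{\bar f(Y_1)}=\mathbb Ee^{f(Y_1)}$. Together with (15), this proves $\mathbb ET\le I$. For $f=\log(dq_1/du)$ that expectation equals one, which gives (12).

For optimality, let $H$ and $G$ be constant and put $x_0=(1-B/\lambda)^{-1}$. Let $u$, $p_0$, and $q_1$ be Bernoulli with means $\varepsilon$, $x_0\varepsilon$, and $e^B\varepsilon$. The cap holds for small $\varepsilon$. With $\delta=\mathrm{KL}(u\|p_0)$,

$$\delta=\varepsilon(x_0-1-\log x_0)+O(\varepsilon^2),\qquad\Delta=\varepsilon(x_0B-e^B+1)+O(\varepsilon^2).$$

Now $\lambda(x_0-1)=x_0B$, and $\lambda\log x_0=e^B-1$ by (11). Hence $\Delta/(1-e^{-\delta})\to\lambda$ as $\varepsilon\to0$, while $I=0$. □

**From expectations to confidence bounds.** Each corrected score $T$ in Theorems 2 and 3 has mean at most $I$ and lies in an interval of known length $\ell$. For $n$ iid cases with fresh draws, Hoeffding's inequality gives

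$$I\ge\overline T-\ell\sqrt{\frac{\log(1/\alpha)}{2n}}\quad\text{with probability at least }1-\alpha. \tag{16}$$

Betting bounds (Waudby-Smith and Ramdas, 2024) apply as well. The Monte Carlo fluctuation is part of this radius, so it vanishes as $n$ grows even when $S=1$.

## 6 What any audit can and cannot detect

The preceding sharpness statements concern particular scores. We now compare with arbitrary procedures. An *audit* is any randomized test based on $n$ iid cases $(Y,H,G)$ and full knowledge of $u$. It is *valid* if it rejects with probability at most $\alpha$ under every law that satisfies (10) and has $I=0$.

Say that a law has *information density at most $B$* if, given $H$, the law of $(Y,G)$ has a density $\rho\le e^B$ with respect to the product of its marginals.

**Theorem 4 (Detection threshold).** *Fix $B,\delta>0$ and $\alpha\in(0,1)$. Consider laws that satisfy (10) and have information density at most $B$.*

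*(a) For every such law with $I>\lambda_B(1-e^{-\delta})$, there is a valid audit, using one baseline draw per case, whose power tends to one as $n\to\infty$.*

*(b) There are a baseline and such a law with $I=B(1-e^{-\delta})$ against which every valid audit has power at most $\alpha$, for every $n$.*

*Proof.* For (a), take $f=\log\{(1-\eta)\rho+\eta\}$ with $\eta\in(0,1)$. Then $\log\eta\le f\le B$ and $\mathbb Ef(Y)\ge I+\log(1-\eta)$. We have $\mathbb E[\rho(y,H,G)\mid H]=1$ for $p_0$-almost every $y$. This also holds for $u$-almost every $y$, because (10) implies $u\ll p_0$ almost surely. So $\mathbb Ee^{f(Y_1)}=1$, and the score of Theorem 3 satisfies

$$\mathbb ET\ge I+\log(1-\eta)-\lambda_B(1-e^{-\delta}).$$

Choose $\eta$ to make this positive, and reject when the bound in (16) is positive. Theorem 3 gives validity, and the law of large numbers gives the power.

For (b), we hide $G$ inside $H$, following an idea of Shah and Peters (2020). Let the outcome space be a circle of circumference one together with a point $*$, and let $u$ be concentrated at $*$. For $g$ on the circle, let $\pi_g$ put mass $e^{-\delta}$ at $*$ and spread the rest uniformly on the arc $[g,g+e^{-B}]$.

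Under the alternative, $G$ is uniform on the circle, $Y\sim\pi_G$, and $H$ is uniform on $[0,1)$ and independent of both. Then $\mathrm{KL}(u\|p_0)=\delta$. The density $\rho$ is $1$ at $*$, $e^B$ on the arc, and $0$ elsewhere. Thus $I=B(1-e^{-\delta})$.

To construct null laws, divide $[0,1)$ into $R$ equal cells and give each cell an independent uniform label on the circle. Let $G$ be the label of the cell containing $H$, and let $Y\sim\pi_G$. For every fixed labeling, $G$ is a function of $H$. So $I=0$, and the baseline error is $\mathrm{KL}(u\|\pi_G)=\delta$.

Average over labelings. Given $n$ values of $H$ in distinct cells, the sample has exactly its conditional law under the alternative. Two values share a cell with probability at most $n^2/(2R)$. The power is therefore at most $\alpha+n^2/(2R)$. Let $R\to\infty$. □

The two thresholds differ by about 5% at $B=2$ and by less than 0.2% at $B=3$. Equation (13) bounds the gap in general.

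**Size of the allowances.** Table 2 evaluates our formulas at the settings reported by Anonymous (2027, Table 3). The columns correct different scores, so the table compares allowances and does not compare power. Equation (2) bounds the gain lost by contrastive scoring; for $B=2$ and $S=1000$ the loss is below $.007$ nats.

Table 2: **Allowances in nats at $\delta=.02$.** The three earlier columns are reported mean witnesses, before the further penalty $\beta L$. The last two hold for every number of classes.

| Draws | Earlier, $K=10$ | Earlier, $K=50$ | Earlier, $K=100$ | Theorem 2, $m=0$ | Theorem 3, $B=2$ |
|---|---|---|---|---|---|
| 1,000 | 0.416 | 1.514 | 2.424 | 0.137 | 0.042 |
| 10,000 | 0.160 | 0.501 | 0.764 | 0.182 | 0.042 |

## 7 Related work and limitations

The closest work is Anonymous (2027). The audit problem, the notion of a witness, and the least-mass extremizer for forward KL are theirs. Theorem 1 shows that this extremizer is optimal at every finite number of draws, and that the value stays finite at zero least mass.

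Contrastive information bounds are established (van den Oord et al., 2018; Poole et al., 2019). Sordoni et al. (2021) allow approximate conditional draws by subtracting forward KL. Ryu et al. (2025) bound the optimal contrastive value by $\log N$ and by a function of forward KL. Dorent et al. (2025) relate Jensen–Shannon divergence to KL. When $m=0$, forward KL is unbounded on every reverse-KL ball of positive radius, so a correction based on it certifies nothing. Equation (5) remains strictly below the largest possible score, $\log N$.

Sharp comparisons between $f$-divergences use linearity in the law of the likelihood ratio (Harremoës and Vajda, 2011; Guntuboyina et al., 2014). Lemma 1 replaces that linearity with convexity in the Laplace transform. Its integral representation of the logarithm is classical; see Merhav and Sason (2020) for information-theoretic uses. The two-point interpolation in Section 4.3 follows the method of Chebyshev systems (Karlin and Studden, 1966). At $\delta=0$, Theorem 3 reduces to the conditional form of the bound of Nguyen et al. (2010). Its proof uses the familiar duality for linear objectives over a KL ball (Filippi et al., 2010).

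Several limitations remain. The budget $\delta$ must be supplied and must refer to the true conditional law. The draws must be independent, which excludes uncorrected Markov chain output. Theorem 3 has the best constant over all budgets, but we do not claim exactness at each budget. For a known, well-balanced baseline, $F_\delta(m)$ can be smaller, and one should use the minimum of the two.

Theorem 4(a) uses a critic suited to the alternative and does not address learning it. Part (b) uses a continuous context; with a small finite context, labels can estimate $p_0$ directly. The two thresholds are far apart when $B$ is small. We report no new experiments.

## 8 Conclusion

The least-mass conversion holds exactly for every number of baseline draws. Its worst case, $(1-e^{-\delta})\log(S+1)$, gives an information certificate on general outcome spaces without estimating any baseline probability. With a score cap, one draw per case suffices. For moderate or large caps, the resulting allowance is close to the amount of information that a reverse-KL error can hide from every audit.
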